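# Global convergence of online Q-learning with two-layer networks using a reward warm-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-gradient Q-learning with a two-layer neural network, updated after every transition and without a target network. The known global guarantees for such updates require either a small discount factor $\gamma$, or a condition on the data that forces $\gamma^2<1/|\mathcal A|$ when the network is expressive. We remove this restriction for a learner that follows its own Boltzmann policy, bootstraps with the matching soft maximum, and raises the scale of the rewards linearly from $0$ to $1$. With small weight decay and Gaussian noise, the last iterate approaches the optimal soft action-value function for every $\gamma<1$. We assume that restarts cover the state-action space and that the network can approximate the optimal values at each reward scale. The result holds at finite width in the mean-field scaling, where features are learned. On finite MDPs, polynomially many neurons and transitions suffice.

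## 1 Introduction

Q-learning estimates the optimal action values of a Markov decision process (MDP) by moving its prediction toward a target computed from that same prediction. It converges when the values are stored in a table (Watkins and Dayan, 1992). With function approximation, off-policy data can make it diverge (Baird, 1995). With a nonlinear model, even the on-policy evaluation of a fixed policy can diverge (Tsitsiklis and Van Roy, 1997).

What happens when the learner acts according to its own approximate values is an old question (Sutton, 1999). For linear models, the iterates are known to remain bounded (Gordon, 2000; Meyn, 2024). They converge if the policy depends weakly enough on the values (Perkins and Precup, 2002; Zou et al., 2019).

For neural networks in the kernel regime, Cai et al. (2019) and Xu and Gu (2020) prove convergence of Q-learning under versions of a condition of Melo et al. (2008). Remark 3.2 recalls how restrictive this condition is. Sirignano and Spiliopoulos (2022) instead need a small discount factor in the infinite-horizon case. Other analyses freeze the target, and then assume either an exact regression oracle (Fan et al., 2020) or an initialization near the solution (S. Zhang et al., 2023).

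In the mean-field regime the features move, and policy evaluation is already difficult. Y. Zhang et al. (2020) obtain an error floor that vanishes as the output scale grows, and their extension to Q-learning again uses a condition of Melo's type. Agazzi and Lu (2022) show that fixed points are optimal. Yamamoto et al. (2024) use an inner loop. Settai et al. (2026) prove last-iterate convergence of noisy temporal-difference (TD) learning when the relaxation induced by the noise dominates the sensitivity of the target. Li et al. (2026) obtain a regret bound with feature learning on a specially constructed family of MDPs. To our knowledge, no result shows that a single loop of semi-gradient updates takes a randomly initialized network to the optimal values of a general MDP with an arbitrary discount factor.

**Main contributions:**

- We prove such a result for Algorithm 1, a noisy on-policy soft Q-learning method with a reward warm-up (Theorem 5.2). It covers continuous state spaces, finite width, discrete updates and Markovian data. It needs neither Bellman completeness nor a condition of Melo's type, and the noise can be arbitrarily small relative to the TD update.
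- Under a source condition, the width and the number of transitions are polynomial in $1/\varepsilon$, with no explicit dependence on the number of states (Theorem 7.2). On finite MDPs they are polynomial in all the parameters of the problem (Corollary 7.3).

## 2 Problem formulation

**Markov decision process:** The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ is finite, and $\mathcal Z=\mathcal S\times\mathcal A$. Playing $z=(s,a)$ produces a reward in $[0,1]$ with mean $r(z)$ and a next state $s'\sim P(\cdot|z)$. The discount factor is $\gamma\in(0,1)$, and we set
$$H=\frac1{1-\sqrt\gamma}\in\Big[\frac1{1-\gamma},\frac2{1-\gamma}\Big].$$
For a policy $\pi$, we write $P^\pi f(z)=\mathbb E f(s',a')$ with $a'\sim\pi(\cdot|s')$. The norm and scalar product of $L^2(\nu)$ are $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$. The total variation norm of a signed measure is $\|F\|_1=\sup_{|f|\le1}\int f\,dF$.

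**Soft values:** Fix a temperature $\alpha\in(0,1]$. For a bounded $Q:\mathcal Z\to\mathbb R$ and a reward scale $\theta\in[0,1]$, let
$$\pi_Q(a|s)\propto e^{Q(s,a)/\alpha},\qquad MQ(s)=\alpha\log\Big(\frac1{|\mathcal A|}\sum_a e^{Q(s,a)/\alpha}\Big),\qquad \mathcal T_\theta Q(z)=\theta r(z)+\gamma\,\mathbb E\,MQ(s').$$
The map $\mathcal T_\theta$ is a $\gamma$-contraction in the supremum norm. Its fixed point $Q^\star_\theta$ satisfies $Q^\star_0=0$ and $\|Q^\star_\theta-Q^\star_{\theta'}\|_\infty\le H|\theta-\theta'|$.

Our goal is to learn $Q^\star_1$. Since $M$ differs from the maximum by at most $\alpha\log|\mathcal A|$, the usual optimal action-value function $Q^\star$ satisfies
$$\|Q^\star_1-Q^\star\|_\infty\le\alpha H\log|\mathcal A|.\tag{1}$$

**Two-layer network:** A neuron with weights $w\in\mathbb R^p$ computes a function $\phi(w,\cdot)$. A probability measure $\rho$ on weights defines $Q_\rho=\int\phi(w,\cdot)\rho(dw)$, and a network of width $N$ corresponds to an empirical measure. Let $\mu_0$ be the standard Gaussian law on $\mathbb R^p$. All gradients are taken with respect to $w$.

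**Assumption 2.1.** The function $\phi$ is measurable and $C^2$ in $w$. For some $R\ge1$, the quantities $|\phi|$, $|\nabla\phi|$ and $\|\nabla^2\phi\|_{\rm op}$ are at most $R$. Moreover, $Q_{\mu_0}=0$.

This assumption is in force throughout. An example is a neuron with smoothly clipped weights,
$$\phi(w,z)=c_0\tanh(w_0)\,\sigma\big(c_1\langle\tanh(w'),x(z)\rangle\big),\qquad w=(w_0,w'),$$
where $\sigma$ is a $C^2$ activation and $x$ is a bounded encoding of the input.

**Online learning with restarts:** After each transition, the trajectory continues with probability $\gamma$. Otherwise it restarts from a fixed distribution $\zeta$ on $\mathcal Z$. Under the policy $\pi_Q$, the invariant law $d_Q$ of this chain is the solution of $d_Q=(1-\gamma)\zeta+\gamma\,d_QP^{\pi_Q}$. In particular,
$$\zeta\le H\,d_Q\qquad\text{and}\qquad\gamma\,d_QP^{\pi_Q}\le d_Q.\tag{2}$$

The letter $C$ denotes a quantity bounded by a fixed polynomial in $p,R,H,|\mathcal A|$ and $1/\alpha$. It may change from line to line.

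## 3 Characterization as a locally monotone problem

The average update of on-policy Q-learning is described by one signed measure.

**Definition 3.1.** The **semi-gradient** at $Q$ is the signed measure on $\mathcal Z$ given by
$$F_\theta(Q)=(Q-\mathcal T_\theta Q)\,d_Q.$$

On average, a neuron moves in the direction $-\int\nabla\phi(w,z)\,F_\theta(Q)(dz)$, and $F_\theta(Q^\star_\theta)=0$. With a single action, $F_\theta$ is monotone, which underlies the classical analysis of TD learning. Control destroys this property.

**Remark 3.2.** Take one state, two actions, $r\equiv1$ and a uniform $\zeta$. The derivative $\dot F$ of $F_1$ at $Q=0$ in the direction $v=(1,-1)$ satisfies $\int v\,d\dot F=1-\gamma/\alpha$. Monotonicity thus fails at the initialization whenever $\alpha<\gamma$.

Cai et al. (2019) and Y. Zhang et al. (2020) recover monotonicity by sampling from a fixed distribution $\nu$. They assume that, for some $c>0$ and all $Q,Q'$ in their function class,
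$$\|Q-Q'\|_\nu^2\ge(\gamma+c)^2\,\mathbb E_\nu\big(\max_aQ(s,a)-\max_aQ'(s,a)\big)^2.$$
Suppose the class contains $0$ and a positive multiple of the indicator of the least likely action under $\nu$. These two functions give $(\gamma+c)^2\le1/|\mathcal A|$.

The on-policy semi-gradient is nevertheless monotone near the solution, within the radius
$$\varepsilon_0=\frac\alpha{4H^2}.$$

**Lemma 3.3.** Let $u=Q-Q^\star_\theta$, $e=Q-\mathcal T_\theta Q$ and $d=d_Q$. Assume $\|u\|_\infty\le\varepsilon_0$.

1. We have $\langle e,u\rangle_d\ge\frac1{2H}\|u\|_d^2$ and $\|e\|_d\le2\|u\|_d$.
2. The derivative $\dot F$ of $F$ at $(\theta,Q)$ in any direction $(\dot\theta,v)$ satisfies
$$\int v\,d\dot F\ge\frac1{2H}\|v\|_d^2-|\dot\theta|\,\|v\|_d,\qquad\|\dot F\|_1\le2\|v\|_d+|\dot\theta|.$$

The reason is that the derivative of the soft maximum is an average under $\pi_Q$, the policy that generates the data. The only harmful term comes from the variation of $d_Q$, and it is multiplied by the Bellman error $e$.

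## 4 Intuition of the approach

Lemma 3.3 does not apply at the initialization when $\theta=1$. When $\theta=0$, however, the initial function $Q_{\mu_0}=0$ is exactly the solution. We therefore raise $\theta$ slowly and show that the network never leaves the region where the lemma holds.

**Linear model (informal, not used later):** Let $\mathcal Z$ be finite, let $\zeta$ have full support, and let $Q=\Phi w$ with $\Phi\Phi^\top$ invertible. Consider $\dot w=-G$, where $G=\Phi^\top F_\theta(\Phi w)$ and $\theta=t/T$. As long as Lemma 3.3 applies,
$$\frac d{dt}|G|^2=-2\int\dot Q\,d\dot F\le-\frac1{2H}\|\dot Q\|_d^2+\frac{2H}{T^2}.$$
Here $\|\dot Q\|_d$ is bounded below by a multiple of $|G|$, and $G=0$ at time $0$. Hence $|G|=O(1/T)$. The Bellman error is then also $O(1/T)$, so the lemma keeps applying if $T$ is large.

With a network, the matrix $\Phi$ moves and may degenerate, so neither comparison with $|G|$ is available. We use noise to obtain substitutes for both. Noise and monotonicity alone do not guarantee convergence: mean-field Langevin dynamics can cycle in zero-sum games (Mourrat and Pillaud-Vivien, 2026). The warm-up will therefore also have to control the motion of the features.

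## 5 Main algorithm

> **Algorithm 1: Online soft Q-learning with reward warm-up**
>
> **Input:** width $N$ (even), number of transitions $n$, warm-up duration $T\ge1$, inverse noise level $\beta\ge1$.
>
> **Define:** $\eta=T/n$, $\theta^k=k/n$ and $Q^k=\frac1N\sum_i\phi(w_i^k,\cdot)$. Draw $w_1^0,\dots,w_N^0\sim\mu_0$ and $z^0\sim\zeta$ independently.
>
> **For** $k=0$ to $n-1$:
>
> 1. **Play** $z^k$ and **observe** the reward $r^k$ and the next state $\tilde s^k$.
> 2. **Compute** $\hat e^k=Q^k(z^k)-\theta^kr^k-\gamma MQ^k(\tilde s^k)$.
> 3. **Update** each neuron, with a fresh $\xi_i^k\sim\mu_0$:
> $$w_i^{k+1}=(1-\eta)w_i^k-\eta\beta\,\hat e^k\,\nabla\phi(w_i^k,z^k)+\sqrt{2\eta}\,\xi_i^k.$$
> 4. With probability $\gamma$, set $z^{k+1}=(\tilde s^k,a)$ with $a\sim\pi_{Q^k}(\cdot|\tilde s^k)$. Otherwise draw $z^{k+1}\sim\zeta$.

Relative to the TD step, the weight decay and the noise variance have size $1/\beta$. They remain constant during the run.

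The function $Q^\star_\theta/\theta$ is the optimal soft value for the full rewards at temperature $\alpha/\theta$. The warm-up thus amounts to cooling the exploration policy from infinite temperature down to $\alpha$. Soft Q-learning with a linear schedule for the inverse temperature was proposed in the tabular case by Fox et al. (2016).

Let $\mathcal Q$ be the closure of $\{Q_\rho\}$ in the supremum norm.

**Assumption 5.1.**

- $\mathcal Z$ is a compact metric space, and the family $\{\phi(w,\cdot)\}_w$ is equicontinuous.
- $\zeta$ has full support.
- $Q^\star_\theta\in\mathcal Q$ for every $\theta\in[0,1]$.

The neurons in the example of Section 2 are equicontinuous when $x$ is continuous. The last condition concerns a single curve of functions. It is implied by Bellman completeness, that is, by $\mathcal T_\theta\mathcal Q\subset\mathcal Q$ for all $\theta$.

**Theorem 5.2.** Let $\gamma\in(0,1)$ and $\alpha\in(0,1]$ be arbitrary, let Assumption 5.1 hold, and let $\varepsilon,\delta\in(0,1)$. Choose $\beta$, then $T$, then $N$, then $n$ sufficiently large. Then, with probability at least $1-\delta$, the last iterate of Algorithm 1 satisfies
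$$\|Q^n-Q^\star_1\|_\infty\le\varepsilon,\qquad\text{and hence}\qquad\|Q^n-Q^\star\|_\infty\le\varepsilon+\alpha H\log|\mathcal A|.$$

Sufficient values of $T$, $N$ and $n$ are given in Proposition E.1. Three comments are in order.

- The scale $R$ stays fixed as $\varepsilon\to0$. The average displacement of the neurons is at least $\|Q^n-Q^0\|_\infty/R$, so it does not vanish with the width.
- With one action, the algorithm is noisy TD(0) and $Q^\star_\theta=\theta Q^\star_1$. Since $\mathcal Q$ is convex and contains $0$, the last condition of Assumption 5.1 reduces to $Q^\star_1\in\mathcal Q$.
- In this generality our bound on $T$ is exponential in $\beta$, as are the general bounds for supervised mean-field Langevin training (Chizat, 2022; Nitanda et al., 2022). Section 7 gives conditions under which this dependence becomes polynomial.

## 6 Analysis of the algorithm

This section states the steps of the proof. All of them are proved in the appendix. We first define two residuals, using the proximal Gibbs measure of Nitanda et al. (2022) and Chizat (2022).

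**Definition 6.1.** Given $\theta$ and $\rho$, let
$$V(w)=\beta\int\phi(w,z)\,F_\theta(Q_\rho)(dz)+c,\qquad m=e^{-V}\mu_0,$$
where $c$ makes $m$ a probability measure. With $g=d\rho/dm$, the **residuals** are
$$\chi=\|g-1\|_m\qquad\text{and}\qquad I=\int|\nabla g|^2\,dm.$$
We also write $L_m=\Delta-(w+\nabla V)\cdot\nabla$ and $\chi_0^2=1/(432\,\beta HR^2)$.

Near the solution, a small residual implies a small error.

**Lemma 6.2.** Let $u=Q_\rho-Q^\star_\theta$ and $d=d_{Q_\rho}$. If $\|u\|_\infty\le\varepsilon_0$ and $\chi<\infty$, then for every $\nu$ with $\mathrm{KL}(\nu|\mu_0)<\infty$,
$$\frac\beta{2H}\|u\|_d^2\le\chi^2+\mathrm{KL}(\nu|\mu_0)-\mathrm{KL}(\rho|\mu_0)+2\beta\|u\|_d\,\|Q_\nu-Q^\star_\theta\|_\infty.$$

The rest of the proof uses the expressivity of the network only through the following property.

**Definition 6.3.** A triple $(\beta,\varepsilon,K)$ with $\beta\ge1$ and $0<\varepsilon\le\varepsilon_0/2$ is **admissible** if, for all $\theta$ and $\rho$,
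$$\|Q_\rho-Q^\star_\theta\|_\infty\le\varepsilon_0\ \text{ and }\ \chi\le\chi_0\quad\Longrightarrow\quad\|Q_\rho-Q^\star_\theta\|_\infty\le\varepsilon\ \text{ and }\ \beta\|F_\theta(Q_\rho)\|_1\le K.$$
To such a triple we associate
$$\lambda=e^{-2RK}\qquad\text{and}\qquad\Sigma=\frac{10^{-7}\lambda}{\beta^4H^2R^6(p+RK)^2}.$$

**Lemma 6.4.** Under Assumption 5.1, for every $\varepsilon\in(0,\varepsilon_0/2]$, the triple $(\beta,\varepsilon,\beta)$ is admissible for all sufficiently large $\beta$.

We next follow the residuals in time. Let $\theta_t=t/T$, and let $(\hat F_t)_{t\le T}$ be a deterministic path of signed measures that is continuous for $\|\cdot\|_1$. Let $\rho_t$ be the law of a neuron driven by this path:
$$dw_t=-\Big(w_t+\beta\int\nabla\phi(w_t,z)\,\hat F_t(dz)\Big)dt+\sqrt2\,dB_t,\qquad w_0\sim\mu_0.\tag{3}$$
Apply Definition 6.1 to $(\theta_t,\rho_t)$, and set
$$F_t=F_{\theta_t}(Q_{\rho_t}),\qquad U=\beta\int\phi\,d(\hat F_t-F_t),\qquad q=L_mg,\qquad j=\nabla g\cdot\nabla U+g\,L_mU.$$
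The Fokker–Planck equation of (3) then reads $\dot\rho=(q+j)\,m$. The infinite-width dynamics corresponds to $\hat F_t=F_t$, in which case $j=0$.

**Lemma 6.5.** At almost every time at which $\|Q_{\rho_t}-Q^\star_{\theta_t}\|_\infty\le\varepsilon_0$ and $\chi\le\chi_0$,
$$\dot I\le-\|q\|_m^2+\frac{3\beta H}{T^2}+98\,\beta HR^2\|j\|_m^2.$$

The residual $I$ is the squared norm of $q$ in the dual Sobolev space $H^{-1}(m)$. Wang and Chizat (2026) showed that a weighted $H^{-1}$ norm makes monotonicity usable, and derived local convergence from it; see also Seo et al. (2026). Bounding a residual in a dual norm that moves with the iterate, and absorbing the resulting third-order terms while the residual is small, is a technique of Fiegel et al. (2026) for matrix games.

**Proposition 6.6.** Let $(\beta,\varepsilon,K)$ be admissible and let $T\ge72\beta HR/\lambda$. If $\int_0^T\|\hat F_t-F_t\|_1^2\,dt\le\Sigma$, then
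$$\|Q_{\rho_t}-Q^\star_{\theta_t}\|_\infty\le\varepsilon\qquad\text{for all }t\le T.$$

It remains to connect (3) with the algorithm. Consider $N$ neurons with independent initial laws $\mu_0$, evolving as
$$dw_{i,t}=-\Big(w_{i,t}+\beta\int\nabla\phi(w_{i,t},z)\,F_{\theta_t}(\bar Q_t)(dz)\Big)dt+\sqrt2\,dB_{i,t},\qquad\bar Q_t=\frac1N\sum_i\phi(w_{i,t},\cdot).\tag{4}$$
A Grönwall comparison with the infinite-width limit would need a width exponential in $T$. We avoid it by letting half of the network drive (3). Let $Q^{\rm I}_t$ and $Q^{\rm II}_t$ be the averages of the first and last $N/2$ neurons.

**Proposition 6.7.** Take $\hat F_t=F_{\theta_t}(Q^{\rm I}_t)$. For each realization of this path, define $\rho_t$ by (3) with the path held fixed. Then, for all $t\le T$,
$$\mathbb E\|\hat F_t-F_t\|_1^2+\mathbb E\|\bar Q_t-Q_{\rho_t}\|_\zeta^2\le\frac{C\beta^2T}N.$$

**Proposition 6.8.** If $\eta\le1$, the law of the final weights of Algorithm 1 and the law of (4) at time $T$ are within $(CTN^2\beta^4\sqrt\eta)^{1/2}$ of each other in $\|\cdot\|_1$.

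Both proofs use relative entropy, a standard tool for propagation of chaos (Jabin and Wang, 2018) and for discretizing diffusions (Dalalyan, 2017). The idea of hiding the sampling noise inside the Gaussian noise appears in Das et al. (2023).

## 7 Extension to polynomial rates

The only exponential quantity above is $1/\lambda=e^{2RK}$. The following source condition makes $K$ independent of $\beta$. It replaces Assumption 5.1 and needs no topology on $\mathcal S$.

**Assumption 7.1.** For every $\theta\in[0,1]$ there is a function $h_\theta$ with $\|h_\theta\|_\zeta\le\Lambda$ such that $Q^\star_\theta=Q_{\nu_\theta}$, where
$$\nu_\theta(dw)\propto\exp\big(\langle h_\theta,\phi(w,\cdot)\rangle_\zeta\big)\,\mu_0(dw).$$

**Theorem 7.2.** Under Assumption 7.1, for all $\varepsilon,\delta\in(0,1)$, the parameters of Algorithm 1 can be chosen so that $\|Q^n-Q^\star_1\|_\zeta\le\varepsilon$ with probability at least $1-\delta$, with $N$ and $n$ bounded by a polynomial in
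$$1/\varepsilon,\quad1/\delta,\quad1/\alpha,\quad p,\quad R,\quad H,\quad|\mathcal A|,\quad\exp(RH^{3/2}\Lambda).$$

On a finite MDP, a polynomial output scale guarantees the assumption and makes the last factor constant. This choice brings the network closer to the kernel regime.

**Corollary 7.3.** Let $\mathcal Z$ be finite and $\zeta_{\min}=\min_z\zeta(z)>0$. Let $\phi_0$ satisfy Assumption 2.1 with constant $1$. Suppose its Gram matrix $\big(\int\phi_0(w,z)\phi_0(w,z')\,\mu_0(dw)\big)_{z,z'}$ has smallest eigenvalue $\sigma_0>0$. Given $\varepsilon,\delta\in(0,1)$, take
$$\phi=R\phi_0,\qquad R=\frac{13|\mathcal Z|H^{5/2}}{\sigma_0\sqrt{\zeta_{\min}}},\qquad\alpha=\frac\varepsilon{2H(1+\log|\mathcal A|)}.$$
There are parameters, independent of $P$ and $r$, for which $\|Q^n-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Both $N$ and $n$ are polynomial in $|\mathcal Z|$, $H$, $p$, $1/\zeta_{\min}$, $1/\sigma_0$, $1/\varepsilon$ and $1/\delta$.

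## 8 Conclusion

On-policy soft Q-learning is monotone near its solution, and a reward warm-up keeps a two-layer network in that region from initialization onward. This gives global convergence for every discount factor without a target network.

Several questions remain open:

- The degrees of our polynomials are large, and the resulting parameters are not practical. What is the true sample complexity?
- We rely on restarts for exploration. Can optimism replace them?
- Does the result survive without injected noise, or with a hard maximum and $\varepsilon$-greedy exploration?

---

The appendix proves Theorems 5.2 and 7.2 and Corollary 7.3.

## A Proof - Main lemmas

By Jensen's inequality and (2), with $\pi=\pi_Q$ and $d=d_Q$,
$$\|\gamma P^\pi f\|_d\le\sqrt\gamma\,\|f\|_d,\qquad\text{and hence}\qquad\|(\mathrm{Id}-\gamma P^\pi)^{-1}f\|_d\le H\|f\|_d.\tag{5}$$
The map $Q\mapsto P^{\pi_Q}$ is smooth in operator norm, and $d_Q=(1-\gamma)\zeta(\mathrm{Id}-\gamma P^{\pi_Q})^{-1}$. So $F$ is continuously differentiable, from the supremum norm to $\|\cdot\|_1$.

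**Proof of Lemma 3.3.** *First part.* The gradient of $M$ at $Q$ is $\pi_Q$. Since $\mathcal T_\theta Q^\star_\theta=Q^\star_\theta$, we get
$$e=u-\gamma P^{\bar\pi}u,\qquad\bar\pi=\int_0^1\pi_{Q-tu}\,dt\le e^{2\varepsilon_0/\alpha}\,\pi_Q.$$
Jensen's inequality and (2) give
$$\|\gamma P^{\bar\pi}u\|_d\le\Big(1-\frac1H\Big)\exp\Big(\frac1{4H^2}\Big)\|u\|_d\le\Big(1-\frac1{2H}\Big)\|u\|_d.$$
Both claims follow.

*Second part.* Write $\pi=\pi_Q$, and let $\omega$ be the derivative of the measure $d_Q$ in the direction $v$. Then
$$\dot F=(v-\gamma P^\pi v-\dot\theta r)\,d+e\,\omega.$$
For a bounded $f$, let $f^\pi=(\mathrm{Id}-\gamma P^\pi)^{-1}f$. Differentiating the resolvent and the Boltzmann policy gives
$$\int f\,d\omega=\frac\gamma\alpha\,\mathbb E_{z\sim d,\ s'\sim P(\cdot|z)}\,\mathrm{Cov}_{a\sim\pi(\cdot|s')}\big(v(s',a),f^\pi(s',a)\big).$$
By Cauchy–Schwarz, (2) and (5), its absolute value is at most $\frac H\alpha\|v\|_d\|f\|_d$. Since $\|e\|_\infty\le2\varepsilon_0=\alpha/(2H^2)$, we obtain
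$$\Big|\int fe\,d\omega\Big|\le\frac1{2H}\|v\|_d\|f\|_d.$$
Taking $f=v$ and using $\langle v,v-\gamma P^\pi v\rangle_d\ge\|v\|_d^2/H$ proves the lower bound. Taking the supremum over $|f|\le1$ and using $1+\sqrt\gamma+\frac1{2H}\le2$ proves the upper bound. ∎

**Proof of Lemma 6.2.** For any probability measure $\mu$, we have $\mathrm{KL}(\mu|m)=\mathrm{KL}(\mu|\mu_0)+\int V\,d\mu$. Hence, with $e=Q_\rho-\mathcal T_\theta Q_\rho$,
$$\beta\langle e,Q_\rho-Q_\nu\rangle_d=\int V\,d(\rho-\nu)=\mathrm{KL}(\rho|m)-\mathrm{KL}(\nu|m)+\mathrm{KL}(\nu|\mu_0)-\mathrm{KL}(\rho|\mu_0).$$
Now use $\mathrm{KL}(\rho|m)\le\chi^2$ and $\mathrm{KL}(\nu|m)\ge0$. Add $\beta\langle e,Q_\nu-Q^\star_\theta\rangle_d$ to both sides and apply the first part of Lemma 3.3. ∎

**Proof of Lemma 6.4.** By the Arzelà–Ascoli theorem, $\mathcal Q$ is a compact set of continuous functions. Since $\zeta$ has full support, $\|\cdot\|_\zeta$ separates its points. So for every $\varepsilon>0$ there is $\varepsilon'>0$ such that
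$$Q,Q'\in\mathcal Q\ \text{ and }\ \|Q-Q'\|_\zeta\le\varepsilon'\quad\Longrightarrow\quad\|Q-Q'\|_\infty\le\varepsilon.\tag{6}$$

Conditioning a measure $\nu$ on a large ball and convolving it with a narrow Gaussian makes $\mathrm{KL}(\nu|\mu_0)$ finite. It changes $Q_\nu$ arbitrarily little in the supremum norm, because $\phi$ is bounded and Lipschitz in $w$. Apply this on a finite net of the Lipschitz curve $\theta\mapsto Q^\star_\theta$. We obtain $D<\infty$ such that every $\theta$ admits a measure $\nu$ with
$$\mathrm{KL}(\nu|\mu_0)\le D,\qquad\|Q_\nu-Q^\star_\theta\|_\infty\le\frac{\varepsilon'}{8H^{3/2}}.$$

Suppose $\|u\|_\infty\le\varepsilon_0$ and $\chi\le\chi_0\le1$. Solving the quadratic inequality of Lemma 6.2 and using (2) gives
$$\|u\|_\zeta\le\sqrt H\,\|u\|_d\le H\sqrt{\frac{2(1+D)}\beta}+\frac{\varepsilon'}2.$$
For $\beta\ge8H^2(1+D)/\varepsilon'^2$ this is at most $\varepsilon'$, so $\|u\|_\infty\le\varepsilon$ by (6). Finally, $\|F_\theta(Q_\rho)\|_1\le2\varepsilon_0\le1$. ∎

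## B Proof - Technical lemmas

Let $\bar d_Q=\frac12d_Q+\frac12d_QP^{\rm unif}$, where $P^{\rm unif}$ corresponds to the uniform policy. By (2), $\zeta\le2H\bar d_Q$.

**Lemma B.1.** If $\|Q\|_\infty,\|Q'\|_\infty\le R$, then
$$\|d_{Q'}-d_Q\|_1+\|F_\theta(Q')-F_\theta(Q)\|_1\le C\|Q'-Q\|_{\bar d_Q}.$$
Moreover, $\|F_\theta(Q)\|_1\le3R$ and $\|F_\theta(Q)-F_{\theta'}(Q)\|_1\le|\theta-\theta'|$.

*Proof.* The last two bounds are immediate. Let $f=Q'-Q$ and
$$\ell=\mathbb E_{z\sim d_Q,\ s'\sim P(\cdot|z)}\max_a|f(s',a)|\le\sqrt{2|\mathcal A|}\,\|f\|_{\bar d_Q}.$$
Differentiating along the segment from $Q$ to $Q'$ gives $\|\pi_{Q'}(\cdot|s)-\pi_Q(\cdot|s)\|_1\le\max_a|f(s,a)|/\alpha$. The identity
$$d_{Q'}-d_Q=\gamma\,d_Q(P^{\pi_{Q'}}-P^{\pi_Q})(\mathrm{Id}-\gamma P^{\pi_{Q'}})^{-1}$$
then yields $\|d_{Q'}-d_Q\|_1\le H\ell/\alpha$.

Let $e,e'$ be the two Bellman errors. We have $F_\theta(Q')-F_\theta(Q)=e'\,(d_{Q'}-d_Q)+(e'-e)\,d_Q$. The conclusion follows from $|e'|\le3R$ and $\mathbb E_{d_Q}|e'-e|\le\sqrt2\|f\|_{\bar d_Q}+\ell$. ∎

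We write $\mathsf H^k$ for the Sobolev space of order $k$ with respect to $\mu_0$.

**Lemma B.2.** Let $m=e^{-V}\mu_0$ with $V$ and $\nabla V$ bounded. For $f\in\mathsf H^1$,
$$\big\||w|f\big\|_m\le(\sqrt p+\|\nabla V\|_\infty)\|f\|_m+2\|\nabla f\|_m.$$

*Proof.* For smooth compactly supported $f$, integration by parts gives
$$\int f^2\,w\cdot(w+\nabla V)\,dm=\int(pf^2+2f\,w\cdot\nabla f)\,dm.$$
Thus $X=\||w|f\|_m$ satisfies $X^2\le p\|f\|_m^2+(2\|\nabla f\|_m+\|\nabla V\|_\infty\|f\|_m)X$. Solve for $X$ and conclude by density. ∎

**Lemma B.3.** Along (3), the maps $t\mapsto Q_{\rho_t}$ (in the supremum norm) and $t\mapsto I$ are absolutely continuous, and $\chi$ is continuous. For almost every $t$, we have $g\in\mathsf H^2$, $\dot\rho=(q+j)m$, and
$$\dot I=-2\langle q,\ q+j+g\dot V\rangle_m-\int\dot V|\nabla g|^2\,dm.\tag{7}$$

*Proof.* The operator $L=\Delta-w\cdot\nabla$ is self-adjoint and nonpositive on $L^2(\mu_0)$, with domain $\mathsf H^2$ (Lunardi, 1997). Let $\mathcal W$ be the space of $\psi\in L^2(0,T;\mathsf H^2)$ with $\dot\psi\in L^2(0,T;L^2(\mu_0))$. This space embeds continuously in $C([0,T];\mathsf H^1)$, and $C^1([0,T];\mathsf H^2)$ is dense in it (Lions and Magenes, 1972, Chapter 1).

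Let $\hat V=\beta\int\phi\,d\hat F_t$. The equation for the density of $\rho_t$ with respect to $\mu_0$ is
$$\dot\psi=L\psi+\big(\nabla\hat V\cdot\nabla\psi+\psi\,L\hat V\big),\qquad\psi_0=1.$$
By Lemma B.2, the term in parentheses is a bounded operator from $\mathsf H^1$ to $L^2(\mu_0)$, uniformly in $t$. By the spectral theorem, the equation $\dot\psi=L\psi+f$ has a solution in $\mathcal W$ for square-integrable $f$ and initial data in $\mathsf H^1$, depending continuously on both. A contraction argument on short intervals therefore gives a solution $\psi\in\mathcal W$.

To identify this solution, let $S_t=e^{tL}$. Both $\rho_t$ and $\psi_t\mu_0$ satisfy, for smooth compactly supported $f$,
$$\int f\,d\rho_t=\int S_tf\,d\mu_0-\int_0^t\!\!\int\nabla\hat V_\tau\cdot\nabla S_{t-\tau}f\,d\rho_\tau\,d\tau.$$
Since $\|\nabla S_tf\|_\infty\le t^{-1/2}\|f\|_\infty$, the singular Grönwall inequality in $\|\cdot\|_1$ shows that they coincide.

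It follows that $Q_{\rho_t}$ has a square-integrable time derivative in the supremum norm. The same then holds for $F_t$ in $\|\cdot\|_1$ and for $V$ in $C_b^2$. Thus $g=\psi e^V$ belongs to $\mathcal W$, and $\dot g=q+j+g\dot V$.

For $g\in C^1([0,T];\mathsf H^2)$, integration by parts gives
$$\frac d{dt}\int|\nabla g|^2dm=-2\langle L_mg,\dot g\rangle_m-\int\dot V|\nabla g|^2dm.$$
Both sides of the time-integrated identity are continuous on $\mathcal W$, so it extends by density. This proves (7). ∎

## C Proof - Differential bound

Integration by parts gives
$$I=-\langle q,g-1\rangle_m\le\chi\|q\|_m.\tag{8}$$

**Proof of Lemma 6.5.** Let $\dot Q=\int\phi\,d\dot\rho$ and $y=\|\dot Q\|_d$, where $d=d_{Q_{\rho_t}}$. The function $\dot V$ equals $\beta\int\phi\,d\dot F$ minus its mean under $m$, and $\dot\rho$ has zero mass. The second part of Lemma 3.3 therefore gives
$$\|\dot V\|_\infty\le2\beta R\Big(2y+\frac1T\Big),\qquad\langle q+j,\dot V\rangle_m=\beta\int\dot Q\,d\dot F\ge\beta\Big(\frac{y^2}{2H}-\frac yT\Big).$$
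Rewrite (7) as
$$\dot I=-2\|q\|_m^2-2\langle q,j\rangle_m-2\langle q+j,\dot V\rangle_m+\Big[2\langle j,\dot V\rangle_m-2\langle q,(g-1)\dot V\rangle_m-\int\dot V|\nabla g|^2dm\Big].$$
By (8), the bracket is at most $(2\|j\|_m+3\chi\|q\|_m)\|\dot V\|_\infty$. Set $b=2R(2\|j\|_m+3\chi\|q\|_m)$. Then
$$\begin{aligned}
\dot I&\le-\frac32\|q\|_m^2+2\|j\|_m^2-\frac{\beta y^2}H+2\beta y\Big(\frac1T+b\Big)+\frac{\beta b}T\\
&\le-\frac32\|q\|_m^2+2\|j\|_m^2+\beta H\Big(\frac1T+b\Big)^2+\frac{\beta b}T\\
&\le-\frac32\|q\|_m^2+2\|j\|_m^2+3\beta H\Big(\frac1{T^2}+b^2\Big).
\end{aligned}$$
The first line uses Young's inequality on $\langle q,j\rangle_m$, the second maximizes over $y$, and the third uses $H\ge1$. Finally,
$$3\beta Hb^2\le96\,\beta HR^2\|j\|_m^2+216\,\beta HR^2\chi^2\|q\|_m^2,$$
and the last term is at most $\frac12\|q\|_m^2$ because $\chi\le\chi_0$. ∎

**Proof of Proposition 6.6.** At time $0$ we have $Q_{\rho_0}=Q^\star_0=0$ and $m=\mu_0$, so $\chi=I=0$. Let $[0,\tau]\subset[0,T]$ be the largest interval on which
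$$\|Q_{\rho_t}-Q^\star_{\theta_t}\|_\infty\le\varepsilon_0,\qquad\chi\le\chi_0,\qquad I\le1.\tag{9}$$
On this interval, admissibility bounds the error by $\varepsilon\le\varepsilon_0/2$. It also gives $\|\nabla V\|_\infty\le RK$ and $\sup V-\inf V\le2RK$.

The measure $\mu_0$ satisfies a Poincaré inequality with constant $1$. Multiplying its density by $e^{-V}$ changes this constant by at most $e^{\sup V-\inf V}$ (Holley and Stroock, 1987). Hence $\lambda\chi^2\le I$. Together with (8), this yields $\lambda I\le\|q\|_m^2$.

Let $E_t=\|\hat F_t-F_t\|_1$, so that $|\nabla U|\le\beta RE_t$ and $|\Delta U|\le p\beta RE_t$. Using Lemma B.2, $I\le1$ and $\|g\|_m\le3/2$,
$$\|j\|_m\le\beta RE_t\Big(\sqrt I+(p+RK)\|g\|_m+\big\||w|g\big\|_m\Big)\le6\beta R(p+RK)E_t.$$
Lemma 6.5 now gives
$$\dot I\le-\lambda I+\frac{3\beta H}{T^2}+3528\,\beta^3HR^4(p+RK)^2E_t^2.$$
Integrating, and using the conditions on $T$ and $\Sigma$,
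$$I\le\frac{3\beta H}{\lambda T^2}+3528\,\beta^3HR^4(p+RK)^2\,\Sigma\le\frac{\lambda\chi_0^2}4+\frac{\lambda\chi_0^2}4.$$
Thus $I\le1/2$ and $\chi^2\le\chi_0^2/2$ on $[0,\tau]$. All three inequalities in (9) are strict at $\tau$, so $\tau=T$ by continuity. ∎

## D Proof - Approximation of the iterates

We use a standard consequence of Girsanov's theorem. Let $dX=b_t\,dt+\sqrt2\,dB$ with $b$ adapted, and let $dY=c(t,Y)\,dt+\sqrt2\,dB$ with $c$ continuous and uniformly Lipschitz in space. If the initial laws agree, the path laws satisfy
$$\mathrm{KL}(\mathrm{Law}\,X\,|\,\mathrm{Law}\,Y)\le\frac14\int_0^T\mathbb E|b_t-c(t,X_t)|^2\,dt.\tag{10}$$
By Lemma B.1, the drift of (4) is Lipschitz. In particular, (4) has a unique solution, and its neurons are exchangeable.

**Proof of Proposition 6.7.** *The two halves are close.* We have
$$Q^{\rm I}_t-\bar Q_t=\bar Q_t-Q^{\rm II}_t=\frac1N\sum_{i\le N/2}\big(\phi(w_{i,t},\cdot)-\phi(w_{i+N/2,t},\cdot)\big).$$
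Swapping neurons $i$ and $i+N/2$ preserves their joint law and leaves $\bar Q_t$ unchanged. We may therefore insert independent random signs in the sum, which gives $\mathbb E\|Q^{\rm I}_t-\bar Q_t\|^2_{\bar d_{\bar Q_t}}\le2R^2/N$. By Lemma B.1, for $J\in\{{\rm I},{\rm II}\}$,
$$\mathbb E\|F_{\theta_t}(Q^J_t)-F_{\theta_t}(\bar Q_t)\|_1^2+\mathbb E\|Q^J_t-\bar Q_t\|_\zeta^2\le C/N.\tag{11}$$

*A reference system.* Let $\mathbb P$ be the path law of (4). Let $\mathbb P^\circ$ be the law of the same system with $\bar Q_t$ replaced by $Q^{\rm I}_t$ in every drift. By (10) and (11),
$$\mathrm{KL}(\mathbb P|\mathbb P^\circ)\le\frac{N\beta^2R^2}4\cdot\frac{CT}N\le C\beta^2T.$$
Under $\mathbb P^\circ$, the first half evolves autonomously. Conditionally on its path, the other neurons are independent solutions of (3), so each has law $\rho_t$ at time $t$.

*Change of measure.* Under this conditional law, $Q^{\rm II}_t(z)-Q_{\rho_t}(z)$ is centered and sub-Gaussian with variance proxy $2R^2/N$, for each $z$. The measure $\bar d=\bar d_{Q_{\rho_t}}$ depends only on the first half. Jensen's inequality over $\bar d$ therefore gives
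$$\mathbb E^\circ\exp\Big(\frac N{8R^2}\|Q^{\rm II}_t-Q_{\rho_t}\|_{\bar d}^2\Big)\le\sqrt2.$$
The inequality $\mathbb EX\le\mathrm{KL}(\mathbb P|\mathbb P^\circ)+\log\mathbb E^\circ e^X$ now yields
$$\mathbb E\|Q^{\rm II}_t-Q_{\rho_t}\|_{\bar d}^2\le C\beta^2T/N.$$
Combine this with Lemma B.1, the bound $\zeta\le2H\bar d$, and (11). ∎

**Proof of Proposition 6.8.** Write $w^k\in\mathbb R^{Np}$ for all the weights at step $k$, and $w^{0:k}$ for their history. Let
$$\hat b_i^k=\beta\hat e^k\nabla\phi(w_i^k,z^k),\qquad b_i^k=\beta\int\nabla\phi(w_i^k,z)\,F_{\theta^k}(Q^k)(dz).$$
Both have norm at most $3\beta R^2$. Replacing $\hat b^k$ by $b^k$ in the algorithm gives the Euler scheme of (4).

In either scheme, $w_i^k$ is the sum of a Gaussian vector with coordinate variances at most $2$ and a vector of norm at most $3\beta R^2$. So the mean squared displacement of a neuron over one step is at most $C\beta^2\eta$. Set $\kappa=18N\eta\beta^2R^4$.

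*Step 1: the data are almost on-policy given the weights.* Let
$$D_k=\mathbb E\big\|\mathrm{Law}(z^k\,|\,w^{0:k})-d_{Q^k}\big\|_1.$$
This is the distance between the law of $(w^{0:k},z^k)$ and the law obtained by redrawing $z^k$ from $d_{Q^k}$. To bound $D_{k+1}$, we modify the law of $(w^{0:k+1},z^{k+1})$ in four stages.

1. Remove $\hat b^k$ from the last update. By Pinsker's inequality for Gaussians, this costs at most $\sqrt\kappa/2$. It makes $w^{k+1}$ and $z^{k+1}$ independent given $w^{0:k}$.
2. Draw $z^{k+1}$ from $d_{Q^k}$. This costs at most $\gamma D_k$, because the kernel $(1-\gamma)\zeta+\gamma P^{\pi_{Q^k}}$ fixes $d_{Q^k}$ and contracts distances between probability measures by $\gamma$.
3. Restore the true conditional law of $w^{k+1}$ given $w^{0:k}$, keeping it conditionally independent of $z^{k+1}$. This costs at most $\sqrt\kappa/2$.
4. Replace $d_{Q^k}$ by $d_{Q^{k+1}}$. By Lemma B.1, this costs at most $C\,\mathbb E\|Q^{k+1}-Q^k\|_\infty\le C\beta\sqrt\eta$.

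Hence $D_{k+1}\le\gamma D_k+C\beta\sqrt{N\eta}$. Since $D_0\le2$,
$$\sum_{k<n}D_k\le C\big(1+n\beta\sqrt{N\eta}\big).$$

*Step 2: from the algorithm to the Euler scheme.* Condition on $w^{0:k}$ and set $x=\sqrt{\eta/2}\,(b^k-\hat b^k)$, so that $|x|^2\le\kappa$. After a common affine change of variables, the next Euler iterate is a standard Gaussian vector $\xi$, and the next iterate of the algorithm is $\xi+x$, with $\xi$ independent of $x$.

Let $x'$ be a conditionally independent copy of $x$. Bounding the relative entropy by the logarithm of the second moment of the density ratio, and then applying Hoeffding's lemma, gives
$$\mathrm{KL}\big(\mathrm{Law}(\xi+x)\,|\,\mathrm{Law}(\xi)\big)\le\log\mathbb E\,e^{\langle x,x'\rangle}\le|\mathbb Ex|^2+\frac{\kappa^2}2.$$
The conditional mean of $x$ would be zero if $z^k$ had conditional law $d_{Q^k}$. Thus
$$|\mathbb Ex|^2\le\kappa\,\|\mathrm{Law}(z^k|w^{0:k})-d_{Q^k}\|_1^2\le2\kappa\,\|\mathrm{Law}(z^k|w^{0:k})-d_{Q^k}\|_1.$$
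By the chain rule and $n=T/\eta$, the relative entropy of the law of $w^{0:n}$ with respect to the Euler scheme is at most
$$2\kappa\sum_{k<n}D_k+\frac{n\kappa^2}2\le CTN^2\beta^4\sqrt\eta.$$

*Step 3: from the Euler scheme to the diffusion.* Interpolate the Euler scheme by freezing its drift during each step. Within a step, each neuron has mean squared displacement at most $C\beta^2\eta$, and $\theta$ changes by at most $\eta$. By Lemma B.1, the frozen drift of a neuron differs from its drift in (4) by at most $C\beta^4\eta$ in mean square. By (10), the relative entropy is at most $CTN\beta^4\eta$.

Apply Pinsker's inequality to Steps 2 and 3 and add the two distances. ∎

## E Proof - Final bounds

**Proposition E.1.** Let $(\beta,\varepsilon,K)$ be admissible and $\delta\in(0,1)$. For a suitable $C$, suppose that
$$T\ge\frac{72\beta HR}\lambda,\qquad N\ge\frac{C\beta^2T^2}{\delta\min(\Sigma,\varepsilon^2)},\qquad n\ge\frac{CT^3N^4\beta^8}{\delta^4}.$$
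Then $\|Q^n-Q^\star_1\|_\zeta\le2\varepsilon$ with probability at least $1-\delta$.

*Proof.* By Proposition 6.7 and Markov's inequality, with probability at least $1-\delta/2$ the system (4) satisfies
$$\int_0^T\|\hat F_t-F_t\|_1^2\,dt\le\Sigma\qquad\text{and}\qquad\|\bar Q_T-Q_{\rho_T}\|_\zeta\le\varepsilon.$$
Proposition 6.6 is deterministic, so it applies to each such realization and gives $\|\bar Q_T-Q^\star_1\|_\zeta\le2\varepsilon$. By Proposition 6.8 and the condition on $n=T/\eta$, the probability of this last event changes by at most $\delta/2$ when $\bar Q_T$ is replaced by $Q^n$. ∎

**Proof of Theorem 5.2.** Let $\varepsilon'$ be given by (6), and let $\varepsilon_1=\min(\varepsilon',\varepsilon_0)/2$. By Lemma 6.4, the triple $(\beta,\varepsilon_1,\beta)$ is admissible for all large $\beta$. Proposition E.1 gives $\|Q^n-Q^\star_1\|_\zeta\le\varepsilon'$ with probability at least $1-\delta$. Both functions belong to $\mathcal Q$, so (6) and (1) conclude the proof. ∎

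**Proof of Theorem 7.2.** Let $u=Q_\rho-Q^\star_\theta$ and $d=d_{Q_\rho}$, and suppose that $\|u\|_\infty\le\varepsilon_0$ and $\chi\le\chi_0$. The form of $\nu_\theta$ and (2) give
$$\mathrm{KL}(\rho|\mu_0)-\mathrm{KL}(\nu_\theta|\mu_0)=\mathrm{KL}(\rho|\nu_\theta)+\langle h_\theta,u\rangle_\zeta\ge\mathrm{KL}(\rho|\nu_\theta)-\Lambda\sqrt H\,\|u\|_d.$$
Lemma 6.2 with $\nu=\nu_\theta$ therefore yields
$$\mathrm{KL}(\rho|\nu_\theta)+\frac\beta{2H}\|u\|_d^2\le\chi_0^2+\Lambda\sqrt H\,\|u\|_d.\tag{12}$$

Maximizing over $\|u\|_d$ shows that $\mathrm{KL}(\rho|\nu_\theta)\le(1+H^2\Lambda^2)/(2\beta)$. By Pinsker's inequality,
$$\|u\|_\infty\le R\,\|\rho-\nu_\theta\|_1\le R\sqrt{(1+H^2\Lambda^2)/\beta}.$$
Dropping the entropy in (12) instead, and using the first part of Lemma 3.3,
$$\beta\|F_\theta(Q_\rho)\|_1\le2\beta\|u\|_d\le4H^{3/2}\Lambda+2\chi_0\sqrt{2H\beta}\le4H^{3/2}\Lambda+\frac1R.$$

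Hence $(\beta,\varepsilon_1,K)$ is admissible for
$$\varepsilon_1=\frac{\min(\varepsilon,\varepsilon_0)}2,\qquad\beta=\frac{R^2(1+H^2\Lambda^2)}{\varepsilon_1^2},\qquad K=4H^{3/2}\Lambda+\frac1R.$$
Then $1/\lambda=\exp(2+8RH^{3/2}\Lambda)$, and all the thresholds in Proposition E.1 are polynomial in the stated quantities. ∎

**Proof of Corollary 7.3.** For $y\in\mathbb R^{\mathcal Z}$, let
$$A(y)=\log\int\exp\Big(\sum_zy_z\phi_0(w,z)\Big)\mu_0(dw).$$
We have $A(0)=0$ and $\nabla A(0)=0$. On the Euclidean ball $|y|\le1/(2\sqrt{|\mathcal Z|})$, the tilted probability measure has density at least $1/3$ with respect to $\mu_0$. Its covariance $\nabla^2A(y)$ is thus at least $(\sigma_0/3)\mathrm{Id}$, so $A(y)\ge\sigma_0|y|^2/6$.

Let $y$ minimize $A(y)-y\cdot Q^\star_\theta/R$ on this ball. The minimum is nonpositive and $\|Q^\star_\theta\|_\infty\le H$, so
$$|y|\le\frac{6H\sqrt{|\mathcal Z|}}{\sigma_0R}<\frac{\sqrt{\zeta_{\min}}}{2H^{3/2}\sqrt{|\mathcal Z|}}.$$
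The minimizer is therefore interior, and $R\,\nabla A(y)=Q^\star_\theta$. Assumption 7.1 holds with $h_\theta(z)=y_z/(R\zeta(z))$ and $\Lambda=1/(2RH^{3/2})$, whatever $P$, $r$ and $\alpha$ are.

Apply Theorem 7.2 with accuracy $\varepsilon\sqrt{\zeta_{\min}}/2$. This gives $\|Q^n-Q^\star_1\|_\infty\le\varepsilon/2$, and (1) concludes the proof. ∎
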